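\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uu}{\underline{u}}
\newcommand{\uc}{\underline{c}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ua}{\underline{a}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\uL}{\underline{L}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Pb}{\overline{\Psi}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{De Finetti's dividend problem for two companies\\
sharing claims with a log-convex tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
{\bf Abstract.} Two insurance companies pay fixed shares of every claim of a
compound Poisson process and earn different premiums per unit of risk. They
maximize the expected discounted sum of their dividends until one of them is
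ruined. Assuming that the claim size has a log-convex tail, as it has for
exponential and Pareto claims, we prove that there is exactly one optimal
strategy. Under it each company pays out everything above a barrier that is a
continuous nondecreasing function of the reserves of the other. The two barriers
meet at a single point and do not depend on the initial reserves. The value
function is a classical solution of the Hamilton--Jacobi--Bellman equation and
the limit of an explicit, geometrically convergent recursion. We also determine
when it is optimal to hold no reserves and, if the claim density is continuous,
when it is optimal to keep the reserves proportional to the shares.
\end{quote}

\section{Introduction}

The Cram\'er--Lundberg model describes the reserves of an insurer by
$u+ct-S(t)$, where
\[
S(t)=\sum_{i=1}^{N_t}U_i .
\]
Here $N_t$ is a Poisson process of rate $\lambda>0$, and the claims $U_i>0$ are
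i.i.d.\ with distribution function $F$ and independent of $N$. Under
proportional reinsurance two companies are exposed to the same process $S$.
After dividing the reserves of each company by its share of the claims, one
obtains the two-dimensional risk process
\begin{equation}\label{model}
\underline{X}(t)=\bigl(u_1+c_1t-S(t),\;u_2+c_2t-S(t)\bigr),\qquad c_1>c_2>0,
\end{equation}
whose ruin probabilities were studied by Avram et al.\ \cite{APP2}.

De Finetti \cite{Fin} proposed to value an insurer by the largest expected
discounted amount of dividends that it can pay before ruin. For one company,
Gerber \cite{Ger} proved that a band strategy is optimal, and that a single
barrier suffices for exponential claims. A barrier need not be optimal for other
claims; see Azcue and Muler \cite{AM}. Building on Avram et al.\ \cite{APP},
sufficient conditions for its optimality were found by Loeffen \cite{Loe} and
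Kyprianou et al.\ \cite{KRS}. Loeffen and Renaud \cite{LR} weakened them to
log-convexity of the tail of the jump measure. In our setting this reads
\begin{equation}\label{LC}
\overline{F}=1-F\ \text{ is positive and }\ \log\overline{F}\ \text{ is convex on }[0,\infty).
\end{equation}
Condition \eqref{LC} holds for all mixtures of exponential laws. These include
the Pareto law $\overline F(x)=(1+x/x_0)^{-p}$ and the gamma and Weibull laws
with shape parameter at most one.

Dividends in the model \eqref{model} were introduced by Czarna and Palmowski
\cite{CP}, who asked how the dependence of two portfolios affects their joint
optimal strategy. For exponential claims they computed the value of reflection
at a line $z=b-ax$, and they found numerically that the best line changes with
the initial reserves. Liu and Cheung \cite{LCh} observed the same for pairs of
constant barriers.

The closest earlier work is that of Azcue, Muler and Palmowski \cite{AMP}, who
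optimize over all strategies. They characterize the value function as the
smallest viscosity supersolution of the Hamilton--Jacobi--Bellman (HJB)
equation and show that reflection at a line is not optimal. They solve the
boundary case $c_1=c_2$, which is one-dimensional, and prove that for $u_1>u_2$
the first company should pay $u_1-u_2$ at once. For $c_1>c_2$ and $u_1\le u_2$
they find the strategy numerically, by the scheme of Azcue and Muler \cite{AM2}.
Related problems with other ruin times, or with transfers between the companies,
are treated by Strietzel and Heinrich \cite{SH}, Albrecher et al.\ \cite{AAM}
and Gu et al.\ \cite{GSZ}.

We now state the problem. A strategy $\uL=(L_1,L_2)$ is a pair of adapted,
right-continuous, nondecreasing processes with $\uL(0-)=(0,0)$. The controlled
process is $\uY=\underline{X}-\uL$, and the ruin time is
$\sigma=\inf\{t\ge0:\uY(t)\notin\R_+^2\}$, where $\R_+=[0,\infty)$. A claim is
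settled before any payment made at the same instant, and a strategy is
admissible if ruin is never caused by a payment. For weights $\uw=(w_1,w_2)$
with $w_1,w_2>0$ and a discount rate $q>0$ put
\begin{equation}\label{value}
V_{\uL}(\uu)=\E\int_{[0,\sigma)}e^{-qt}\,\uw\cdot d\uL(t),\qquad
V(\uu)=\sup_{\uL\ \mathrm{admissible}}V_{\uL}(\uu),\qquad \uu\in\R_+^2 .
\end{equation}
The criterion of \cite{CP} is $\uw=(1,1)$. That of \cite{AMP} is obtained by
taking for $w_i$ the share of the $i$th company. No net profit condition is
imposed.

In this paper we determine the optimal strategy for \eqref{value} under
condition \eqref{LC} alone. The result is the two-dimensional counterpart, for
compound Poisson claims, of the barrier theorems of Gerber and of Loeffen and
Renaud. The optimal strategy reflects $\uY$ at two nondecreasing curves, one for
each company, and the same curves serve all initial reserves. Thus the
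dependence on the initial reserves seen in \cite{CP} disappears once all
strategies are allowed. In general we obtain the curves as monotone limits and
not in closed form.

We construct the marginal value of the reserves of the second company from a
deterministic stopping problem. The link between singular control and stopping
is classical (Karatzas and Shreve \cite{KS}), and a formula of the same type as
our \eqref{fix} is used by Miao \cite{Miao} for one company with renewal
arrivals and exponential claims. We also use the lattice argument of Topkis
\cite{Top}. The main difficulty is to exclude bands without a scale function,
and it is resolved differently for the two companies.

Section \ref{sec:main} contains the main theorem. The two barriers are
constructed in Sections \ref{sec:one} and \ref{sec:two}, and the proof is
completed in Section \ref{sec:ver}. Section \ref{sec:expl} gives explicit
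criteria and treats exponential claims. Conclusions are drawn in Section
\ref{sec:concl}.

\section{Optimal barrier control}\label{sec:main}

We write $\uu=(x,z)$ for a point of $\R_+^2$, and
$\uu_t=(x_t,z_t)=\uu+\uc t$ with $\uc=(c_1,c_2)$. Denote
\[
\rho=\lambda+q,\qquad \kappa=c_1-c_2,\qquad w_0=w_1+w_2,
\]
\[
Tg(x,z)=\int_0^{x\wedge z}g(x-v,z-v)\,dF(v),\qquad
\mathcal{A}g=\uc\cdot\nabla g-\rho g+\lambda Tg .
\]

Two continuous nondecreasing functions $b_1,b_2:\R_+\to\R_+$ form a
\emph{barrier pair with corner} $\ua=(a_1,a_2)$ if $b_1(0)=0$, $b_1$ is
$1$-Lipschitz, and
\[
b_1=a_1\ \text{on }[a_2,\infty),\qquad b_2=a_2\ \text{on }[a_1,\infty),\qquad
b_2(b_1(z))>z\ \text{ for }0\le z<a_2 .
\]
Then $a_1\le a_2$, and the curves $x=b_1(z)$ and $z=b_2(x)$ meet only at $\ua$.
Let
\[
\mathcal{C}=\{(x,z)\in\R_+^2:\ x\le b_1(z),\ z\le b_2(x)\}.
\]
The associated \emph{barrier strategy} is as follows. At time $0$, and after
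each claim that does not cause ruin, lump sums move the reserves from $(x,z)$ to
\begin{equation}\label{proj}
\bigl(x\wedge b_1(z\wedge b_2(x)),\ z\wedge b_2(x)\bigr).
\end{equation}
This is the largest point of $\mathcal C$ lying below $(x,z)$ in both
coordinates. From a point $(x,z)\in\mathcal{C}$ until the next claim, the
reserves after time $t$ are
\begin{equation}\label{path}
Y_2(t)=z_t\wedge\min_{0\le s\le t}\{b_2(x_s)+c_2(t-s)\},\qquad
Y_1(t)=x_t\wedge b_1(Y_2(t)).
\end{equation}
The function $Y_2(t)-c_2t$ is nonincreasing. So is $b_1(Y_2(t))-c_1t$, because
$b_1$ is nondecreasing and $1$-Lipschitz and $c_2<c_1$. Hence the strategy is
admissible. It keeps $\uY$ in $\mathcal C$, since $b_2(b_1(z))\ge z$ for
$z\le a_2$. Along \eqref{path} the first company pays only when
$Y_1=b_1(Y_2)$, and the second only when $Y_2=b_2(Y_1)$.

\begin{Thm}\label{main}
Assume \eqref{LC} and $c_1>c_2>0$. There is a barrier pair $(b_1,b_2)$ with the
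following properties.
\begin{itemize}
\item[(i)] For every $\uu\in\R_+^2$ its barrier strategy is optimal, and every
optimal strategy coincides with it almost surely on $[0,\sigma)$.
\item[(ii)] $V\in C^1(\R_+^2)$, and at every point
\[
\max\{\mathcal{A}V,\ w_1-\partial_xV,\ w_2-\partial_zV\}=0 .
\]
The three terms vanish exactly on $\mathcal{C}$, on $\{x\ge b_1(z)\}$ and on
$\{z\ge b_2(x)\}$, respectively.
\item[(iii)] $\partial_zV$ is nondecreasing in $x$ and nonincreasing in $z$.
\item[(iv)] The functions $V_n$ given by the recursion
\eqref{Hn}--\eqref{rec} below satisfy
\begin{equation}\label{rate}
0\le V-V_n\le\frac{\uc\cdot\uw}{q}\Bigl(\frac{\lambda}{\lambda+q}\Bigr)^{n+1}.
\end{equation}
\end{itemize}
\end{Thm}

Condition \eqref{LC} is in force from now on. It implies that $F$ has a
positive, nonincreasing, right-continuous density $f$, with
$f(0)=f(0+)\in(0,\infty]$. Put
\[
k=q+\lambda\overline{F},\qquad
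\eta=\frac{\lambda f}{k}
=\frac{f}{\overline F}\cdot\frac{\lambda\overline F}{q+\lambda\overline F}.
\]
The function $\eta=-k'/k$ decreases strictly to $0$. Consequently, for every
$r\ge0$ and as functions of $x>r$,
\begin{equation}\label{ratio}
\frac{k(x-r)}{k(x)}\ \text{ is nonincreasing,}\qquad
\frac{\lambda f(x-r)}{k(x)}=\eta(x-r)\frac{k(x-r)}{k(x)}\ \text{ is strictly decreasing.}
\end{equation}
Convolution on $\R_+$ is denoted by $*$.

\section{The barrier of the first company}\label{sec:one}

We build a candidate for $V$ from a candidate $\phi$ for $\partial_zV-w_2$. Let
$\mathcal K$ be the class of bounded continuous functions $\phi:\R_+^2\to\R_+$
that are nondecreasing in $x$ and satisfy $\phi(x,z)=\mu(z)$ for $x\ge z$, where
$\mu(z):=\phi(z,z)$. For $\phi\in\mathcal K$ define
\begin{gather*}
\nu=\frac{\uc\cdot\uw+c_2\mu(0)}{\rho},\qquad Q(x,z)=\int_0^z\phi(x,r)\,dr,\\
V_\phi(\uu)=\nu+\uw\cdot\uu+Q(\uu),\qquad
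\Psi(\uu)=\lambda TV_\phi(\uu)-\rho\,\uw\cdot\uu,\\
G(x,z)=\lambda T\phi(x,z)-w_2k(x)\quad(x\le z),\qquad
\pi(z)=k(z)\bigl(\nu\eta(z)-w_1\bigr)^+ .
\end{gather*}
One may think of $\Psi(\uu)$ as the reward rate for holding the reserves $\uu$
while waiting for a claim. Direct computation gives
\begin{align}
\partial_z\Psi(x,z)&=G(x,z)&&(z>x),\label{Pa}\\
\Psi(x,z)&=\Psi(z,z)-w_1k(z)(x-z)&&(x\ge z),\label{Pb}\\
\Psi(z,z)&=\int_0^z\bigl[G(r,r)+k(r)(\nu\eta(r)-w_1)\bigr]dr.\label{Pc}
\end{align}
The function $G$ is bounded and continuous, $G\ge-\rho w_2$, and
\begin{equation}\label{Gx}
G(x',z)-G(x,z)\ge w_2\bigl(k(x)-k(x')\bigr)>0\qquad(x<x'\le z).
\end{equation}

Call a pair $(\phi,\beta)$ \emph{regular} if $\phi\in\mathcal K$ and:
\begin{itemize}
\item $\beta$ is nondecreasing and $1$-Lipschitz on $\R_+$, $\beta(0)=0$, and
$\beta(z)=z$ whenever $\pi(z)>0$;
\item for each $z$, $\Psi(\cdot,z)$ is nondecreasing on $[0,\beta(z)]$ and
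nonincreasing on $[\beta(z),\infty)$.
\end{itemize}
For a regular pair put
\begin{gather*}
\Pb(x,z)=\max_{0\le x'\le x}\Psi(x',z)=\Psi(x\wedge\beta(z),z),\\
\Gb(x,z)=G(x\wedge\beta(z),z)+\pi(z)\ind_{\{x\ge z\}},\qquad
M(z)=G(\beta(z),z)+\pi(z).
\end{gather*}
The function $\Gb$ is nondecreasing in $x$ and equals $M(z)$ for $x\ge\beta(z)$.
Since $\phi(x,z)\le\mu(z)$,
\begin{equation}\label{Mbound}
M\le\lambda(f*\mu+\nu f)-qw_2 .
\end{equation}

\begin{lem}\label{env}
For a regular pair, $\Pb(x,z)=\int_0^z\Gb(x,r)\,dr$. Moreover,
\[
\{z:\beta(z)=z\}=[0,d],\qquad\text{where }\ d=\inf\{z\ge0:\nu\eta(z)\le w_1\},
\]
and $\pi(\beta(z))=\pi(z)$ for all $z$.
\end{lem}

\begin{proof}
By \eqref{Pa}--\eqref{Pc}, the functions $\Psi(x',\cdot)$ with $x'\le x$ are
uniformly Lipschitz on compact subsets of $(0,\infty)$. Hence $\Pb(x,\cdot)$ is
locally Lipschitz on $(0,\infty)$. It is also continuous and zero at $0$. Let
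$z\ne x$ be a point where it is differentiable and where \eqref{Pc} can be
differentiated. Put $\xi=x\wedge\beta(z)$.

If $\xi<z$, then $\Pb(x,\cdot)\ge\Psi(\xi,\cdot)$ with equality at $z$. So the
derivative is $G(\xi,z)=\Gb(x,z)$.

If $\xi=z<x$, then $\Pb(x,r)\ge\Psi(r,r)$ for $r$ near $z$, with equality at
$z$. So the derivative is $G(z,z)+k(z)(\nu\eta(z)-w_1)$. Comparison with
$\Psi(z,r)$ for $r>z$ shows that it is at least $G(z,z)$. Thus
$\nu\eta(z)\ge w_1$, and the derivative is again $\Gb(x,z)$.

We have $\{\pi>0\}=[0,d)$, so $\beta(z)=z$ on $[0,d]$. Conversely, if
$\beta(z)=z$, then $\beta$ is the identity on $[0,z]$. We have just seen that
$\nu\eta\ge w_1$ a.e.\ there, whence $z\le d$. Finally, for $z>d$ we have
$\beta(z)\ge d$ and $\pi(\beta(z))=0=\pi(z)$.
\end{proof}

We now define the recursion. Objects attached to $\phi_n$ carry the index $n$,
and $V_n=V_{\phi_n}$. Start from $\phi_0=0$. Given $\phi_n$, let
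\[
\psi_n(x,z)=\liminf_{j\to\infty}j\,[Q_n(x+1/j,z)-Q_n(x,z)]\ge0,
\]
and put
\begin{gather}
H_n(x,z)=\lambda T\psi_n(x,z)+\lambda f(x)V_n(0,z-x)-w_1k(x)\qquad(0<x\le z),\label{Hn}\\
\mathcal O_n=\{(x,z):0<x\le z,\ H_n(x,z)>0\},\qquad
\beta_n(z)=\sup\{x:(x,z)\in\mathcal O_n\},\\
\phi_{n+1}(\uu)=\sup_{\theta\ge0}\int_0^\theta e^{-\rho t}\,\Gb_n(\uu_t)\,dt,\label{rec}
\end{gather}
where $\sup\emptyset=0$.

\begin{lem}\label{iter}
For every $n\ge0$:
\begin{itemize}
\item[(i)] $(\phi_n,\beta_n)$ is regular and $Q_n$ is locally Lipschitz;
\item[(ii)] $\phi_{n+1}(x,z)=\mu_{n+1}(z)$ for $x\ge\beta_n(z)$;
\item[(iii)] $\phi_{n+1}-\phi_n$ is nonnegative and nondecreasing in $x$.
\end{itemize}
Moreover, $\beta_n$ and $\Gb_n$ are nondecreasing in $n$.
\end{lem}

\begin{proof}
We use induction, adding to the assertions the property
\begin{equation}\label{diag}
(x',x'+y)\in\mathcal O_n,\quad 0<x<x'\quad\Longrightarrow\quad(x,x+y)\in\mathcal O_n .
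\end{equation}
Suppose that $\phi_n\in\mathcal K$, that $Q_n$ is locally Lipschitz, and that
all assertions hold for smaller indices. Put $\mathcal O_{-1}=\emptyset$.

{\bf Step 1.} For $n\ge1$, assertion (iii) for $n-1$ gives $V_n\ge V_{n-1}$ and
$\psi_n\ge\psi_{n-1}$. Hence $\mathcal O_{n-1}\subset\mathcal O_n$ and
$\beta_{n-1}\le\beta_n$. Assertion (ii) for $n-1$ gives $\psi_n(x,z)=0$ for
$x\ge\beta_{n-1}(z)$. By \eqref{incl} below, applied to $n-1$, the function
$\psi_n$ therefore vanishes on $\{0<x\le z\}\setminus\mathcal O_{n-1}$. This is
also true for $n=0$.

Now \eqref{diag} is clear if $(x,x+y)\in\mathcal O_{n-1}$. Otherwise no point
$(r,r+y)$ with $r\ge x$ lies in $\mathcal O_{n-1}$, so $\psi_n(r,r+y)=0$ for
$r\ge x$. Thus for $s\ge x$
\[
\frac{H_n(s,s+y)}{k(s)}
=\int_0^x\psi_n(r,r+y)\frac{\lambda f(s-r)}{k(s)}\,dr+\eta(s)V_n(0,y)-w_1 .
\]
By \eqref{ratio} this decreases in $s$, and \eqref{diag} follows.

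Since $\phi_n$ is nondecreasing in $x$, both $\psi_n$ and $H_n$ are
nondecreasing in $z$. So $\mathcal O_n$ is stable under moves upwards, and by
\eqref{diag} also under moves to the left. It follows that $\beta_n$ is
nondecreasing, that $\beta_n(z+\varepsilon)\le\beta_n(z)+\varepsilon$, and that
\begin{equation}\label{incl}
\{0<x<\beta_n(z)\}\subset\mathcal O_n\subset\{x\le\beta_n(z)\}.
\end{equation}
Fubini's theorem gives $\Psi_n(x,z)=\Psi_n(0,z)+\int_0^xH_n(s,z)\,ds$ for
$x\le z$. Also $\psi_n(r,r)=0$, so $\pi_n(z)=H_n(z,z)^+$. Together with
\eqref{Pb} this shows that $(\phi_n,\beta_n)$ is regular.

{\bf Step 2.} The first term of $\Gb_n$ is bounded and continuous, and
$\pi_n\le\lambda\nu_nf$ is integrable. Hence
$\uu\mapsto e^{-\rho t}\Gb_n(\uu_t)$ is a bounded continuous map into $L^1(dt)$,
and $\phi_{n+1}$ is bounded and continuous. It is nonnegative and nondecreasing
in $x$. If $x\ge\beta_n(z)$, then $x_t\ge\beta_n(z_t)$ for all $t$, because
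$c_1>c_2$. The integrand in \eqref{rec} is then $e^{-\rho t}M_n(z_t)$. This
proves (ii) and $\phi_{n+1}\in\mathcal K$.

From $\Gb_n\ge-\rho w_2$ we get
$w_2+\phi_{n+1}(\uu_t)\le e^{\rho t}(w_2+\phi_{n+1}(\uu))$. Hence, for $t\le1$
and some constant $C$,
\[
0\le Q_{n+1}(x_t,z)-Q_{n+1}(x,z)\le Q_{n+1}(x_t,z_t)-Q_{n+1}(x,z)\le C(1+z)t .
\]
So $Q_{n+1}$ is locally Lipschitz.

{\bf Step 3.} For $n=0$, (iii) follows from Step 2. For $n\ge1$ write
\begin{align*}
(\Gb_n-\Gb_{n-1})(x,z)={}&\lambda T(\phi_n-\phi_{n-1})(x\wedge\beta_{n-1}(z),z)
+(\pi_n-\pi_{n-1})(z)\ind_{\{x\ge z\}}\\
&+\bigl[G_n(x\wedge\beta_n(z),z)-G_n(x\wedge\beta_{n-1}(z),z)\bigr]\qquad(z>0).
\end{align*}
Each of the three terms is nonnegative and nondecreasing in $x$. In particular
$\phi_{n+1}\ge\phi_n$. Fix $x<x'$ and $z$. Let $e_1(t),e_2(t)$ be the values of
$\Gb_{n-1}$ at $(x_t,z_t)$ and $(x'_t,z_t)$, and let $g_1(t),g_2(t)$ be those of
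$\Gb_n$. Then $e_2\le g_2$, $g_1\le g_2$ and $e_2+g_1\le e_1+g_2$. So for any
$\theta_1,\theta_2$,
\[
e_2\ind_{[0,\theta_1]}+g_1\ind_{[0,\theta_2]}
\le e_1\ind_{[0,\theta_1\wedge\theta_2]}+g_2\ind_{[0,\theta_1\vee\theta_2]} .
\]
Integrating against $e^{-\rho t}dt$ and taking suprema gives
\[
\phi_n(x',z)+\phi_{n+1}(x,z)\le\phi_n(x,z)+\phi_{n+1}(x',z),
\]
which is (iii).
\end{proof}

\begin{lem}\label{limit}
The limits $\phi=\lim\phi_n$ and $\beta=\lim\beta_n$ form a regular pair, and
\begin{equation}\label{fix}
\phi(\uu)=\sup_{\theta\ge0}I(\uu,\theta),\qquad
I(\uu,\theta):=\int_0^\theta e^{-\rho t}\,\Gb(\uu_t)\,dt .
\end{equation}
Moreover $\nu+\int_0^\infty\mu\le\uc\cdot\uw/q$, and \eqref{rate} holds with
$V_\phi$ in place of $V$.
\end{lem}

\begin{proof}
For $j\ge0$ let $Rj(z)=\int_0^\infty e^{-\rho t}j(z+c_2t)\,dt$. By Fubini's
theorem,
\begin{equation}\label{res}
c_2Rj(0)+\rho\int_0^\infty Rj=\int_0^\infty j,\qquad c_2Rj\le\int_0^\infty j .
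\end{equation}
Put $m_n=\nu_n+\int_0^\infty\mu_n$. By \eqref{Mbound},
$\mu_{n+1}\le\lambda R(f*\mu_n+\nu_nf)$. Hence
$\rho m_{n+1}\le\uc\cdot\uw+\lambda m_n$ and $c_2\mu_{n+1}\le\lambda m_n$. Since
$m_0=\uc\cdot\uw/\rho$, we get $m_n\uparrow m\le\uc\cdot\uw/q$, and the $\phi_n$
are uniformly bounded.

The functions $M_n$ increase to a limit $M_\infty$ with $|M_\infty|\le C(1+f)$.
So $\mu=\lim\mu_n$ is given by
$\mu(z)=\sup_\theta\int_0^\theta e^{-\rho t}M_\infty(z_t)\,dt$, and is
continuous. By Lemma \ref{iter}(iii),
$0\le(\phi-\phi_n)(x,z)\le(\mu-\mu_n)(z)$. Dini's theorem now shows that
$\phi_n\to\phi$ locally uniformly. The same is then true of $G_n$ and $\Psi_n$.
Therefore $(\phi,\beta)$ is regular, $\Gb_n\uparrow\Gb$, and \eqref{fix} follows
by monotone convergence.

Finally, $0\le V_\phi-V_n\le m-m_n$. By Lemma \ref{env},
\[
\int_0^z(M-M_n)=\max_x\Psi(x,z)-\max_x\Psi_n(x,z)\le\lambda(m-m_n).
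\]
Since $\mu-\mu_{n+1}\le R(M-M_n)$, \eqref{res} gives
$\rho(m-m_{n+1})\le\lambda(m-m_n)$. Together with
$m-m_0\le\lambda\,\uc\cdot\uw/(q\rho)$ this proves the error bound.
\end{proof}

\section{The barrier of the second company}\label{sec:two}

From now on $(\phi,\beta)$ is the pair of Lemma \ref{limit}. Formula \eqref{fix}
lets each unit of the reserves of the second company choose its own payment
time. To turn it into a barrier strategy we must show that $\phi$ is
nonincreasing in $z$.

By \eqref{fix}, for every $t\ge0$,
\begin{equation}\label{dpp}
\phi(\uu)=\max\Bigl\{\sup_{\theta\le t}I(\uu,\theta),\
I(\uu,t)+e^{-\rho t}\phi(\uu_t)\Bigr\}.
\end{equation}
Also $e^{-\rho t}\phi(\uu_t)=\sup_{\theta\ge t}I(\uu,\theta)-I(\uu,t)$. This is
absolutely continuous in $t$, and the supremum is locally constant where
$\phi(\uu_t)>0$. Hence, almost everywhere,
\begin{equation}\label{ode}
\frac{d}{dt}\phi(\uu_t)=\bigl[(\rho\phi-\Gb)\ind_{\{\phi>0\}}\bigr](\uu_t),\qquad
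c_2\mu'=(\rho\mu-M)\ind_{\{\mu>0\}} .
\end{equation}

Let $\tau(\uu)=\inf\{t\ge0:x_t\ge\beta(z_t)\}$. It is finite and nondecreasing
in $z$. We have $\Gb(\uu_t)=G(\uu_t)$ for $t<\tau(\uu)$, and
$\phi(\uu_t)=\mu(z_t)$ for $t\ge\tau(\uu)$. Put
\[
\mathcal D_\infty=\{(x,z):0\le x\le\beta(z)\},\qquad
\mathcal D_\zeta=\{(x,z)\in\mathcal D_\infty:\ z\le\zeta,\ z-x\le\zeta-\beta(\zeta)\}.
\]
For $0\le\zeta\le\infty$ and $\uu\in\mathcal D_\zeta$,
\begin{equation}\label{stable}
(x-v,z-v)\in\mathcal D_\zeta\quad(0\le v\le x),\qquad
\uu_t\in\mathcal D_\zeta\quad(0\le t\le\tau(\uu)).
\end{equation}
Both facts hold because $z-\beta(z)$ is nondecreasing. For the second, when
$\zeta<\infty$ and $t>0$, note that
$z_t-\beta(z_t)\le z-x-\kappa t<\zeta-\beta(\zeta)$, which forces $z_t<\zeta$.

\begin{lem}\label{propag}
Let $0\le\zeta\le\infty$, and suppose that $\mu(z)$ is nonincreasing for
$z\le\zeta$. Then $\phi(x,z')\le\phi(x,z)$ whenever $0\le z\le z'$ and
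$(x,z')\in\mathcal D_\zeta$.
\end{lem}

\begin{proof}
Let $\Delta\in[0,\infty)$ be the supremum of $\phi(\uu')-\phi(\uu)$ over all
such pairs $\uu=(x,z)$, $\uu'=(x,z')$. Take one pair and put
$t=\tau(\uu)\le\tau(\uu')$. By \eqref{stable},
\[
\phi(\uu'_t)\le\mu(z'_t)\le\mu(z_t)=\phi(\uu_t),\qquad
\Gb(\uu'_s)-\Gb(\uu_s)=G(\uu'_s)-G(\uu_s)\le\lambda\Delta\quad(s<t).
\]
Now \eqref{dpp} gives $\phi(\uu')-\phi(\uu)\le\lambda\Delta/\rho$. Hence
$\Delta=0$.
\end{proof}

The next lemma replaces the log-convexity of the derivative of the scale
function used in \cite{LR}. It is in the spirit of the results of de Bruijn and
Erd\H{o}s \cite{BE} on renewal equations with log-convex kernels. It allows a
function that rises and falls any number of times.

\begin{lem}\label{kernel}
Let $h$ be continuous and of bounded variation on $[0,B]$, with $h(0)\ge0$. Put
\[
A_t(x)=k(x)h(0)+\int_0^tk(x-r)\,dh(r),\qquad 0\le t\le B,\quad x\ge t .
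\]
Suppose that $A_B(B)\ge0$, and that $h$ is nonincreasing on every interval on
which $A_t(t)<0$. Then $A_B(x)\ge0$ for all $x\ge B$.
\end{lem}

\begin{proof}
The set $E=\{t\in[0,B]:A_t(t)\ge0\}$ is closed and contains $B$. Fix
$\varepsilon>0$ and put $A^\varepsilon_t(x)=A_t(x)+\varepsilon k(x)$. Suppose
that $A^\varepsilon_t(x)\le0$ for some $t\in E$ and $x\ge t$, and choose such a
pair with the smallest $x$. Then $x>t$.

For $r\le t$ let $r'$ be the first point of $E$ in $[r,t]$. Since $h$ is
nonincreasing on $[r,r']$ and $x$ is minimal,
$A^\varepsilon_r(t)\ge A^\varepsilon_{r'}(t)>0$. The function
$\varrho(r)=k(x-r)/k(t-r)$ is nonincreasing on $[0,t]$, because $\eta$
decreases. Integration by parts gives
\[
A^\varepsilon_t(x)
=\varrho(0)A^\varepsilon_0(t)+\int_0^t\varrho(r)\,d_rA^\varepsilon_r(t)
=\varrho(t)A^\varepsilon_t(t)-\int_0^tA^\varepsilon_r(t)\,d\varrho(r)>0,
\]
a contradiction. It remains to let $\varepsilon\downarrow0$.
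\end{proof}

Define
\[
a_2=\inf\{z\ge0:M(z)\le\rho\mu(z)\},\qquad a_1=\beta(a_2),\qquad y_0=a_2-a_1 .
\]
Since $f*\mu+\nu f$ is integrable, \eqref{Mbound} shows that $a_2<\infty$. By
right continuity, $M(a_2)\le\rho\mu(a_2)$.

\begin{lem}\label{mono}
The function $\mu$ is positive and strictly decreasing on $[0,a_2)$. On
$[a_2,\infty)$ we have $\mu=0$ and $M\le0$. The function $\phi$ is nonincreasing
in $z$ on $\R_+^2$.
\end{lem}

\begin{proof}
On $[0,a_2)$ we have $M>\rho\mu\ge0$. So $\mu>0$ there by \eqref{fix}, and $\mu$
decreases strictly by \eqref{ode}. In particular Lemma \ref{propag} applies with
$\zeta=a_2$. Put
\[
g=w_2+\phi,\qquad h(x)=g(x\wedge a_1,\,(x\wedge a_1)+y_0),\qquad
P=\rho h-\lambda f*h .
\]
Thus $h$ is $g$ read along the line of slope one through $\ua$, and kept at the
value $\omega=w_2+\mu(a_2)$ beyond $\ua$. We show that {\bf 1)} $h$ is a
one-dimensional supersolution, {\bf 2)} a multiple of $h$ dominates $g$ above
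this line, and {\bf 3)} $\mu$ therefore cannot decrease after $a_2$.

{\bf Step 1.} Let $\uu=(x,x+y_0)$ with $x\le a_1$. Then
$\uu\in\mathcal D_{a_2}$ and $P(x)=\rho\phi(\uu)-G(\uu)$. Let $x<a_1$ and let
$t>0$ be small. Since $c_2<c_1$, Lemma \ref{propag} gives
$\phi(\uu_t)\ge\phi(x_t,x_t+y_0)$. Also $I(\uu,t)\ge tG(\uu)+o(t)$. Hence by
\eqref{dpp}
\[
\phi(x,x+y_0)\ge tG(\uu)+e^{-\rho t}\phi(x_t,x_t+y_0)+o(t).
\]
So the upper right Dini derivative of $c_1h$ is at most $P$ everywhere on
$[0,a_1)$. As $h$ and $P$ are continuous, $c_1h(x)-\int_0^xP$ is nonincreasing
on $[0,a_1]$. Thus $h$ has bounded variation and is nonincreasing on intervals
where $P<0$.

In the notation of Lemma \ref{kernel} with $B=a_1$, integration by parts gives
$P(x)=A_{x\wedge a_1}(x)$. By Lemma \ref{env},
\[
P(a_1)=\rho\mu(a_2)-M(a_2)+\pi(a_2)\ge\pi(a_2)=\pi(a_1)\ge0 .
\]
Lemma \ref{kernel} yields $P\ge0$ on $[a_1,\infty)$. In fact
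\begin{equation}\label{Ppi}
P(x)\ge\pi(x)\qquad(x\ge a_1).
\end{equation}
This needs proof only if $a_1<d$. In that case $y_0=0$, and
$h(x)=w_2+\mu(x\wedge a_1)$ is nonincreasing. By \eqref{ratio}, $P/k$ is then
nondecreasing on $[a_1,\infty)$, while $\pi/k$ is nonincreasing. This proves
\eqref{Ppi}.

We now have $c_1\,dh\le P\,dx$ on all of $(0,\infty)$. Integrating, we obtain
\begin{equation}\label{super}
h(x)\ge\int_0^\theta e^{-\rho s}\lambda(f*h)(x_s)\,ds+e^{-\rho\theta}h(x_\theta)
\qquad(x,\theta\ge0).
\end{equation}

{\bf Step 2.} Fix $\zeta>a_2$ and put
\[
\overline\mu(\zeta)=\max_{[a_2,\zeta]}\mu,\qquad
K=\frac{w_2+\overline\mu(\zeta)}{\omega}\ge1,\qquad
\mathcal R=\{(x,z)\in\mathcal D_\zeta:z-x\ge y_0\}.
\]
Let $\Delta=\sup_{\mathcal R}(g(x,z)-Kh(x))^+$. For $\uu\in\mathcal R$ take
$t=\min\{\tau(\uu),(z-x-y_0)/\kappa\}$. By \eqref{stable}, $\uu_s\in\mathcal R$
for $s\le t$, and
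\[
Tg(\uu_s)\le K(f*h)(x_s)+\Delta .
\]

We claim that $g(\uu_t)\le Kh(x_t)$. If $z_t-x_t=y_0$ and $x_t\le a_1$, then
$g(\uu_t)=h(x_t)$. In all other cases $x_t\ge a_1$ and $z_t\in[a_2,\zeta]$. This
is clear if $z_t-x_t=y_0$. If $z_t-x_t>y_0$, it follows from $x_t=\beta(z_t)$
and the monotonicity of $z-\beta(z)$. In these cases
$g(\uu_t)\le w_2+\mu(z_t)\le K\omega=Kh(x_t)$, which proves the claim.

Since $G=\lambda Tg-\rho w_2$, formula \eqref{dpp} says that $g(\uu)$ is the
supremum of the numbers
\[
\int_0^\theta e^{-\rho s}\lambda Tg(\uu_s)\,ds+e^{-\rho\theta}w_2\quad(\theta\le t),
\qquad
\int_0^te^{-\rho s}\lambda Tg(\uu_s)\,ds+e^{-\rho t}g(\uu_t).
\]
By \eqref{super} and $w_2\le Kh$, each of them is at most
$Kh(x)+\lambda\Delta/\rho$. Hence $\Delta=0$.

{\bf Step 3.} The point $(\xi,\zeta)$ with $\xi=\beta(\zeta)\ge a_1$ lies in
$\mathcal R$. Step 2 and \eqref{Ppi} give
\[
M(\zeta)+\rho w_2=\lambda Tg(\xi,\zeta)+\pi(\xi)
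\le K\bigl(\rho\omega-P(\xi)+\pi(\xi)\bigr)\le K\rho\omega .
\]
That is, $M\le\rho\overline\mu$ on $(a_2,\infty)$. By \eqref{ode},
$c_2\mu'\ge-\rho(\overline\mu-\mu)$ a.e.\ there. On a component of the open set
$\{\overline\mu>\mu\}$ the function $\overline\mu$ is constant. So
$e=\overline\mu-\mu$ satisfies $c_2e'\le\rho e$ on it and vanishes at its left
end, which is impossible by Gronwall's inequality. Therefore $\mu=\overline\mu$
is nondecreasing on $[a_2,\infty)$. Being integrable, it vanishes there, and
then $M\le0$ there too.

Thus $\mu$ is nonincreasing on $\R_+$, and Lemma \ref{propag} applies with
$\zeta=\infty$. If $z\le z'$ and $(x,z')\notin\mathcal D_\infty$, then
$\phi(x,z')=\mu(z')\le\mu(z)=\phi(x,z)$. This completes the proof.
\end{proof}

Since $\Gb\le M\le0$ for $z\ge a_2$, the supremum in \eqref{fix} is attained in
$[0,a_2/c_2]$. Define
\[
b_1(z)=\beta(z\wedge a_2),\qquad b_2(x)=\min\{z\ge0:\phi(x,z)=0\}.
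\]
Then $\phi(x,z)>0$ exactly when $z<b_2(x)$. In particular $b_2(x)$ is the
increasing limit of $\sup\{z:\phi_n(x,z)>0\}$.

\begin{lem}\label{pair}
$(b_1,b_2)$ is a barrier pair with corner $\ua$, and $\Gb(x,z)<0$ for
$z>b_2(x)$.
\end{lem}

\begin{proof}
The function $b_2$ is nondecreasing and at most $a_2$. For $z<a_2$ and
$x\ge\beta(z)$ we have $\phi(x,z)=\mu(z)>0$. This gives all the properties of a
barrier pair except the continuity of $b_2$.

{\bf Step 1.} Let $\uu'=\uu+(0,\delta)$ with $\delta>0$, and suppose that
$\phi(\uu)=\phi(\uu')$. Let $\theta$ maximize $I(\uu',\cdot)$ and put
$t=\theta\wedge\tau(\uu)$. We claim that
\begin{equation}\label{tie}
G(\uu_s)=G(\uu'_s)\quad(s<t),\qquad
\phi(\uu')=\int_0^te^{-\rho s}G(\uu'_s)\,ds .
\end{equation}
Indeed, $\phi(\uu')=I(\uu',t)+e^{-\rho t}\phi(\uu'_t)$ and
$\phi(\uu)\ge I(\uu,t)+e^{-\rho t}\phi(\uu_t)$. By Lemma \ref{mono},
$G(\uu_s)\ge G(\uu'_s)$ for $s<t$ and $\phi(\uu_t)\ge\phi(\uu'_t)$, so these are
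equalities. If $t=\theta$, then $\phi(\uu'_t)=0$. If $t=\tau(\uu)$, then
$\mu(z_t)=\phi(\uu'_t)\le\mu(z_t+\delta)$, which again forces $\phi(\uu'_t)=0$.
This proves \eqref{tie}.

Keep $\delta$ fixed, and let $\Delta$ be the supremum of $\phi$ over the set $E$
of all $\uu$ with $\phi(\uu)=\phi(\uu')$. Since $f>0$, the first part of
\eqref{tie} shows that $(x_s-v,z_s-v)\in E$ for $0<s<t$ and $0\le v\le x_s$. So
$G(\uu_s)\le\lambda\Delta$, and the second part gives
$\Delta\le\lambda\Delta/\rho$. Hence $\Delta=0$, and $\phi$ decreases strictly
in $z$ as long as it is positive. Since $G\ge0$ implies $T\phi>0$, we conclude
that
\begin{equation}\label{strict}
x\le z<z',\quad G(x,z')\ge0\quad\Longrightarrow\quad G(x,z)>G(x,z').
\end{equation}

{\bf Step 2.} Left continuity of $b_2$ follows from the continuity of $\phi$.
Suppose that $b_2(x)<z<z'<b_2(x+)$, and put $\uu=(x,z)$, $\uu'=(x,z')$. From
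$\phi(\uu)=0<\mu(z)$ we get $x<\beta(z)$ and $G(\uu)\le0$. By \eqref{strict},
$G(\uu')<0$, so $\Gb<0$ near $\uu'$.

As $\phi(x+\varepsilon,z')>0$, the maximizers in $[0,a_2/c_2]$ for the points
$(x+\varepsilon,z')$ stay away from $0$ when $\varepsilon\downarrow0$. By the
continuity of $I$, a limit point $\theta>0$ of them is a maximizer for $\uu'$.
Now \eqref{tie} holds with $t>0$. By \eqref{strict}, $G(\uu'_s)<0$ for $s<t$, so
$\phi(\uu')<0$. This is absurd, and hence $b_2$ is continuous.

{\bf Step 3.} Let $z>b_2(x)$. If $x<\beta(z)$, choose $x'\in(x,\beta(z))$ with
$z>b_2(x')$. Then $\phi(x',z)=0$, so $G(x',z)\le0$, and $\Gb(x,z)<0$ by
\eqref{Gx}.

If $x\ge\beta(z)$, then $\mu(b_2(x))=\phi(x,b_2(x))=0$. So $z>a_2$, and we must
show that $M(z)<0$. Put $\xi=\beta(z)\ge a_1$. If $\xi=a_1$, then
$M(z)=G(a_1,z)$. This is negative by \eqref{strict}, because $G(a_1,a_2)\le0$.
If $\xi>a_1$, then $z-\xi\ge y_0$ and Lemma \ref{mono} give
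$M(z)\le k(\xi)(J(\xi)-w_2)$, where
\[
J(s)=\int_0^{a_1}\phi(r,r+y_0)\frac{\lambda f(s-r)}{k(s)}\,dr+(\nu\eta(s)-w_1)^+
\qquad(s\ge a_1).
\]
By \eqref{ratio}, $J$ is nonincreasing, and strictly decreasing while it is
positive. Also $J(a_1)\le w_2$, because $M(a_2)\le0$. Hence $J(\xi)<w_2$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:ver}

We show {\bf 1)} that $V_\phi$ has the properties listed in (ii), {\bf 2)} that
$V_\phi=V$ and the barrier strategy is optimal, and {\bf 3)} that no other
strategy is optimal. Assertions (iii) and (iv) then follow from Lemmas
\ref{limit} and \ref{mono}.

{\bf Step 1.} The derivative $\partial_zQ=\phi$ is continuous. Write
$Q(\uu_t)=\int_{-c_2t}^z\phi(x_t,r+c_2t)\,dr$, and apply \eqref{ode} along each
ray from the time $(-r/c_2)^+$. Since $\phi(\cdot,0)=\mu(0)$, Fubini's theorem
and Lemma \ref{env} give $Q(\uu_t)-Q(\uu)=\int_0^t\Xi(\uu_s)\,ds$, where
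\begin{align*}
\Xi(x,z)&=c_2\mu(0)+\int_0^{z\wedge b_2(x)}(\rho\phi-\Gb)(x,r)\,dr\\
&=c_2\mu(0)+\rho Q(x,z)-\Pb(x,z\wedge b_2(x)).
\end{align*}
By Lemma \ref{pair}, $\Xi$ is continuous. So $Q$ has continuous derivatives in
two independent directions, and $V_\phi\in C^1(\R_+^2)$. From
$\uc\cdot\nabla Q=\Xi$ and the definition of $\nu$ we obtain
\[
\mathcal{A}V_\phi(x,z)=\bigl[\Psi(x,z)-\Pb(x,z)\bigr]
+\int_{z\wedge b_2(x)}^z\Gb(x,r)\,dr .
\]

By Lemma \ref{pair}, the integral is negative for $z>b_2(x)$. The bracket is
zero for $x\le\beta(z)$. It is negative otherwise, because $\Psi(\cdot,z)$
decreases strictly beyond $\beta(z)$. On $[z,\infty)$ this follows from
\eqref{Pb}. For $\beta(z)<x<x'\le z$, choose $z'>z$ with $\beta(z')\le x$. Then
\eqref{Pa} and \eqref{Gx} give
\[
\Psi(x',z)-\Psi(x,z)<\Psi(x',z')-\Psi(x,z')\le0 .
\]
Thus $\mathcal AV_\phi\le0$, with equality exactly on $\mathcal C$.

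We have $\nabla Q\ge0$, and $\partial_zQ=0$ exactly for $z\ge b_2(x)$. For
$x\ge b_1(z)$ we have $Q(x,z)=\int_0^{z\wedge a_2}\mu$, so $\partial_xQ=0$.

Let $x<b_1(z)$, and put $r_0=\max\{r:\beta(r)\le x\}<z\wedge a_2$. Then
$\phi(x,r_0)=\mu(r_0)>0$. So for all $r$ in a right neighbourhood of $r_0$ we
have $\phi(x,r)>0$ and $x<\beta(r)$. Use a maximizer for $(x,r)$ at the point
$(x+\varepsilon,r)$. By \eqref{Gx}, for some $t>0$ and all small $\varepsilon$,
\[
\phi(x+\varepsilon,r)-\phi(x,r)
\ge w_2\int_0^te^{-\rho s}\bigl(k(x_s)-k(x_s+\varepsilon)\bigr)ds .
\]
Since $f$ is positive and nonincreasing, the right side is at least a positive
multiple of $\varepsilon$. Fatou's lemma gives $\partial_xQ(x,z)>0$.

{\bf Step 2.} Let $\uL$ be admissible, with continuous part $\uL^c$. Apply the
change of variables formula to $e^{-qt}V_\phi(\uY(t))\ind_{\{t<\sigma\}}$ and
compensate the jumps due to claims. Before ruin we have
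$0\le V_\phi(\uY(t))\le\uw\cdot\uu_t+\uc\cdot\uw/q$. So the compensated sum is a
martingale, and the terminal term vanishes as $t\to\infty$. We obtain
\begin{align}
V_\phi(\uu)-V_{\uL}(\uu)={}&\E\int_0^\sigma e^{-qt}(-\mathcal AV_\phi)(\uY(t))\,dt
+\E\int_0^\sigma e^{-qt}\,\nabla Q(\uY(t))\cdot d\uL^c(t)\nonumber\\
&+\E\sum_{0\le t<\sigma}e^{-qt}\bigl[Q(\uY(t)+\Delta\uL(t))-Q(\uY(t))\bigr].\label{gap}
\end{align}
By Step 1, all three terms are nonnegative. For the barrier strategy they
vanish: it stays in $\mathcal C$, each company pays continuously only on its own
barrier, and the map \eqref{proj} does not change $Q$. Hence $V=V_\phi$, and the
barrier strategy is optimal.

{\bf Step 3.} Let $\uL$ be optimal, so that the three terms in \eqref{gap}
vanish. By right continuity, $\uY(t)\in\mathcal C$ for all $t<\sigma$.

By Step 1, lowering either coordinate of a point of $\mathcal C$ lowers $Q$
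strictly. Lump sums lead into $\mathcal C$ and preserve $Q$, so they must lead
to the point \eqref{proj}. In particular $\uL$ is continuous between claims.
There $L_1$ increases only when $Y_1=b_1(Y_2)$, and $L_2$ only when
$Y_2=b_2(Y_1)$.

Consider a period between claims that starts from $(x,z)\in\mathcal C$. Since
$b_1(Y_2(t))-c_1t$ is nonincreasing, Skorokhod's reflection lemma gives
$Y_1(t)=x_t\wedge b_1(Y_2(t))$. Next, $Y_2(t)\le b_2(Y_1(t))\le b_2(x_t)$. When
$Y_2(t)=b_2(Y_1(t))$, either $Y_1(t)=x_t$ or $\uY(t)=\ua$, and in both cases
$Y_2(t)=b_2(x_t)$. Skorokhod's lemma with the barrier $b_2(x_t)$ now gives
\eqref{path}. Induction over the claims completes the proof.\qed

\section{Explicit criteria and exponential claim sizes}\label{sec:expl}

By Lemma \ref{env}, the barrier of the first company follows the diagonal
exactly up to the level $d\wedge a_2$, where
\[
d=\inf\bigl\{z\ge0:\ \lambda f(z)V(0,0)\le w_1(q+\lambda\overline F(z))\bigr\}.
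\]
This leaves three regimes: $\ua=(0,0)$, $\,0<a_1=a_2$, and $0<a_1<a_2$. We now
decide which one occurs.

Let $W$ be the $q$-scale function of $c_2t-S(t)$, that is, the solution of
\[
c_2W'=\rho W-\lambda f*W,\qquad W(0)=1/c_2 .
\]
We have $W'>0$, and $W\in C^2(0,\infty)$ if $f$ is continuous on $(0,\infty)$.
If $c_2t-S(t)$ is reflected at a level $b>0$, its expected discounted dividends
are $W(0)/W'(b)$ (see \cite{APP}), and its ruin time satisfies
$\E e^{-q\sigma}=1-qW(0)W(b)/W'(b)$ (see \cite{AKP}).

Consider the strategy from $(0,0)$ under which the second company uses the
constant barrier $b$ and the first keeps $Y_1=Y_2$. Then
$L_1(t)=L_2(t)+\kappa t$, so the value of this strategy is
\[
\Lambda(b)=\frac{w_0+\kappa w_1W(b)}{c_2W'(b)}\le V(0,0).
\]
Strategies that stay on the diagonal were studied in \cite{AMP}. They lead to
the one-dimensional problem of Thonhauser and Albrecher \cite{TA}.

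\begin{Thm}\label{regimes}
Assume \eqref{LC} and $c_1>c_2>0$.
\begin{itemize}
\item[(i)] $\ua=(0,0)$ if and only if
$\lambda f(0)\,\uc\cdot\uw\le(\lambda+q)^2w_0$. Otherwise $a_1>0$.
\item[(ii)] Let $\ua\ne(0,0)$ and let $f$ be continuous on $(0,\infty)$. Then
$a_1=a_2$ if and only if $\Lambda$ attains its maximum over $(0,\infty)$ at a
point $b$ with
\begin{equation}\label{crit}
\lambda f(b)\Lambda(b)\ge w_1\bigl(q+\lambda\overline F(b)\bigr).
\end{equation}
In that case $\ua=(b,b)$, $b_1(z)=z\wedge b$, and
\[
V(z,z)=c_2\Lambda(b)W(z)-\kappa w_1\int_0^zW(r)\,dr\qquad(z\le b).
\]
\item[(iii)] Let $\overline F(x)=e^{-\alpha x}$. If $\ua\neq(0,0)$, then
\begin{equation}\label{corner}
V(\ua)=\frac1q\Bigl(\uc\cdot\uw-\frac{(\lambda+q)w_0}{\alpha}\Bigr).
\end{equation}
Suppose that $c_2>\lambda/\alpha$, and define $q_0>0$ by
$(\lambda+q_0)^2w_0=\lambda\alpha\,\uc\cdot\uw$. Then $\ua=(0,0)$ for
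$q\ge q_0$, $\,0<a_1=a_2$ for $q<q_0$ close enough to $q_0$, and $0<a_1<a_2$ for
$q$ small enough.
\end{itemize}
\end{Thm}

\begin{proof}
(i) If $a_2=0$, then $\phi=0$ and $\nu=\uc\cdot\uw/\rho$. The inequality then
follows from $0\ge M(0)\ge\lambda\nu f(0)-\rho w_0$. Conversely, the inequality
gives $\nu_0\eta\le w_0$. Hence $\pi_0\le w_2k$ and $\Gb_0\le M_0\le0$. So all
$\phi_n$ vanish and $a_2=0$. If $a_2>0$, then $M(0)>0$. Hence $d>0$ and
$a_1\ge d\wedge a_2>0$.

(ii) Put $v(z)=V(z,z)$, and suppose that $b_1(z)=z$ on $[0,\ell]$. On this part
of the diagonal $\mathcal AV=0$ and $\partial_xV=w_1$. This gives
$c_2v'+\kappa w_1=\rho v-\lambda f*v$ with $v(0)=\nu$, whose unique solution is
\begin{equation}\label{vdiag}
v(z)=c_2\nu W(z)-\kappa w_1\int_0^zW(r)\,dr\qquad(z\le\ell).
\end{equation}

If $\ua=(b,b)$, then $b_1(z)=z\wedge b$. By \eqref{path}, the optimal strategy
from $(0,0)$ is then the diagonal one with level $b$. Hence
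$\nu=\Lambda(b)=\max\Lambda$, and \eqref{crit} follows from $b\le d$.

Conversely, let $b$ maximize $\Lambda$ and satisfy \eqref{crit}. Since
$\nu\ge\Lambda(b)$, we have $d\ge b$. Suppose that $a_2>b$. As $v'=w_0+\mu$,
\eqref{ode} gives $c_2v''(b-)=\rho\mu(b)-M(b)<0$. But $\Lambda'(b)=0$ means that
$c_2\Lambda(b)W''(b)=\kappa w_1W'(b)>0$. So \eqref{vdiag} gives
\[
v''(b-)=c_2(\nu-\Lambda(b))W''(b)\ge0,
\]
a contradiction. Hence $a_2\le b\le d$ and $a_1=a_2$. Now
$\nu=\Lambda(a_2)\le\Lambda(b)$, so the diagonal strategy with level $b$ is
optimal. By uniqueness, $b=a_2$.

(iii) We have $\Psi(x,z)\le\int_0^zM\le\int_0^{a_2}M=\Psi(\ua)$, and $\ua$ is an
interior point of $\R_+^2$. For exponential claims the derivative of $TV$ in the
direction $(1,1)$ is $\alpha(V-TV)$. Hence $\lambda\alpha(V-TV)(\ua)=\rho w_0$.
Theorem \ref{main}(ii) gives $\rho V(\ua)=\uc\cdot\uw+\lambda TV(\ua)$, and
\eqref{corner} follows.

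By (i), $\ua=(0,0)$ exactly for $q\ge q_0$. For $q<q_0$,
\[
\uw\cdot\ua\le V(\ua)-\frac{\uc\cdot\uw}{\rho}
=\frac{\lambda\alpha\,\uc\cdot\uw-\rho^2w_0}{\alpha q\rho},
\]
so $a_2\to0$ as $q\uparrow q_0$. Then
$\nu\eta(a_2)\ge\eta(a_2)\,\uc\cdot\uw/\rho\to w_0>w_1$. Hence $a_2<d$ and
$a_1=a_2$ for $q$ close to $q_0$.

Finally, let $q^-<0<q^+$ be the roots of
$c_2\theta^2+(\alpha c_2-\rho)\theta-\alpha q=0$. Then $W(x)$ is a positive
multiple of $(\alpha+q^+)e^{q^+x}-(\alpha+q^-)e^{q^-x}$. As $q\downarrow0$, we
have $q^+=O(q)$ and $q^-\to-(\alpha-\lambda/c_2)$. Suppose that $a_1=a_2=b>0$.
The inequality $W''(b)>0$ gives $e^{(q^+-q^-)b}\ge C_1q^{-2}$. Condition
\eqref{crit} and $\Lambda(b)\le\uc\cdot\uw/q$ give $e^{\alpha b}\le C_2q^{-2}$.
Here $C_1,C_2>0$ do not depend on small $q$. Since $q^+-q^-$ tends to a limit
smaller than $\alpha$, the two bounds are incompatible for small $q$.
\end{proof}

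\section{Conclusions}\label{sec:concl}

For two companies sharing compound Poisson claims, the condition that makes a
barrier optimal for one company also makes a pair of barriers optimal for the
two. Both barriers are nondecreasing, because the reserves of the companies are
complements: a unit held by one is worth more when the other holds more. The
barrier of the company with the higher premium rate lies on or below the
diagonal and follows it at low levels. For exponential claims with
$c_2>\lambda/\alpha$ and a small discount rate it leaves the diagonal before the
corner, and the optimal strategy is then truly two-dimensional.

The argument for the first barrier uses that this company has the highest
premium rate. The argument for the second uses that only one other company is
present. We do not know whether Theorem \ref{main} extends to three or more
companies. Claims that hit only one company, a Brownian perturbation, and the
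fixed transaction costs considered in \cite{CP} are also not covered here.

\end{document}
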